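\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage{float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}

\title{Stability and Generalization of Quantum Neural Networks:\\ A Short Self-Contained Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Quantum neural networks (QNNs) are commonly trained by stochastic gradient descent (SGD), and Yang, Xie and Xu proved that the resulting models generalize with high probability. Their argument bounds the uniform stability of SGD and then cites a concentration theorem whose proof is a multiscale moment computation. In this paper, we give a short proof of their result, concentration theorem included. We first obtain the stability bounds, for all step sizes and both sampling schemes, from one deterministic estimate on a single SGD step. We then pass from stability to generalization by assigning a product state to each way of splitting a double sample. These states are almost orthogonal, so one application of the Cauchy--Schwarz inequality controls the exponential moment of the generalization gap. The only probabilistic inequalities used are those of Jensen and Markov. The assumptions are unchanged, the constants are explicit, and the logarithm of the sample size in the original bound does not appear.
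\end{abstract}

\section{Introduction}
A quantum neural network (QNN) is a quantum circuit whose rotation angles are fitted to data by a classical optimizer. A basic question is how far its loss on new data can exceed its loss on the $m$ training examples. Bounds that hold uniformly over all angles grow with the number $K$ of trainable gates \cite{du,caro}, and say little once $K$ exceeds $m$. Yang, Xie and Xu \cite{yxx} instead took the optimizer into account. They bounded the uniform stability $\epsilon$ of a QNN trained by stochastic gradient descent (SGD) \cite[Theorem 4.1 and Corollary 4.3]{yxx}. From this they deduced their main generalization theorem \cite[Theorem 4.5]{yxx}: for a loss in $[0,M]$, with probability at least $1-\delta$, the generalization gap after $T$ steps is at most
\begin{equation}\label{eq:source}
\mathcal{O}\left(\frac{B_T}{m}\log m\,\log\frac1\delta+M\sqrt{\frac{\log(1/\delta)}{m}}\right).
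\end{equation}
Here $B_T=(1+\eta\kappa)^T$ for a constant step size $\eta$, $B_T=T^{c\kappa/(c\kappa+1)}$ for step sizes $\eta_t\le c/(t+1)$, and $\kappa$ is a smoothness constant defined in \eqref{eq:constants}.

The hardest step toward \eqref{eq:source} is the passage from stability to a tail bound. The classical bounded differences argument \cite{be} gives a term of order $\epsilon\sqrt m$, which is too large, and \cite{yxx} relies on a theorem of Bousquet, Klochkov and Zhivotovskiy \cite{bkz}. We count that theorem as part of what must be proved.

In this paper, we prove the stability and generalization bounds from first principles. The proof has the following parts.
\begin{itemize}
    \item We bound the effect of replacing the example used at one step of SGD. Summing over the steps gives all three stability bounds of \cite{yxx}, without a recursion in expectation, a conditioning argument or a burn-in time.
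    \item We give a one-page proof that uniform stability implies generalization with high probability. It needs no centering, no decomposition into scales and no earlier concentration theorem. This is the main simplification.
    \item Together these give \eqref{eq:source} without the factor $\log m$ and with explicit constants. The version with depolarizing noise follows by rescaling two constants.
\end{itemize}
It is already known that $\log m$ can be removed from the general stability bound \cite{nn1,nn2}. What we claim as new is the proof.

\section{Related Work}
\textbf{Generalization analysis of QNNs.} Covering number bounds for QNNs were obtained in \cite{du,caro}. Stability bounds were obtained in \cite{yxx} and, for data re-uploading circuits, by Zhu, Yao, Liu and Wang \cite{zhu}. The only property of the circuit that we need, beyond bounded output, is the parameter-shift rule \cite{mitarai}. It is used in \cite{yxx} as well, and Sweke et al.\ \cite{sweke} had used it to show that gradients are Lipschitz. Lemma \ref{lem:smooth} is therefore standard, and we prove it for completeness.

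\textbf{Stability of SGD.} Hardt, Recht and Singer \cite{hrs} introduced the analysis that \cite{yxx} follows. We keep their observation that a gradient step is bounded and expands distances by at most $1+\eta_t\kappa$. Fixing the sampled indices is also a familiar device \cite{fv}, and London \cite{london} studied the sensitivity of SGD to a single index. Our change is to cap the contribution of each step at $M$ before summing, which makes the burn-in lemma of \cite{hrs} unnecessary.

\textbf{Stability and generalization.} After the work of Bousquet and Elisseeff \cite{be}, nearly optimal tail bounds were found by Feldman and Vondr\'ak \cite{fv} and then sharpened and simplified in \cite{bkz}. Nguyen-Cung and Nguyen removed the last factor $\log m$ in \cite{nn1}, and gave a different proof, valid in Hilbert space, in \cite{nn2}.

The closest work to ours is \cite{nn1}. Its Lemma 3 bounds the average of $\prod_i(1+s_ia_i(s))$ over sign vectors $s$ by counting fixed points of a random map. The use of such a product, and the summation over Hamming distances that makes its bound independent of $m$, are due to those authors. Both reappear in our Lemma \ref{lem:cube}. We add two things. We realize the product as a squared amplitude of a product state, which replaces the random map. We also apply the estimate directly to the symmetrized gap, which removes the rest of their argument. The symmetrization is the double sample of Vapnik and Chervonenkis \cite{vc}, indexed by selector signs as in \cite{sz,nn1}. The Cauchy--Schwarz step is the usual proof of Bessel's inequality for almost orthogonal vectors, known from the large sieve \cite{bombieri}.

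\section{Problem Setup}
\subsection{Quantum Computation Basics and Notations}
We write $\|\cdot\|_2$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Logarithms are natural, and all functions of the data are assumed measurable.

\textbf{Quantum Neural Network.} We use the model of \cite{yxx}. An input $\bx$ is encoded as an $N$-qubit density matrix $\rho(\bx)$. For angles $\bt=(\theta_1,\ldots,\theta_K)$ and a Hermitian observable $O$, the output is
\[
f_{\bt}(\bx)=\mathrm{Tr}\big(O\,U(\bt)\rho(\bx)U^\dagger(\bt)\big),\qquad
U(\bt)=V_1e^{-\mathrm{i}\theta_1P_1/2}\cdots V_Ke^{-\mathrm{i}\theta_KP_K/2}V_{K+1},
\]
where the $V_k$ are fixed unitaries and the $P_k$ are Pauli operators. In particular, $|f_{\bt}(\bx)|\le\|O\|$. The circuit has $K_g$ gates in total. Under depolarizing noise of level $p$, each gate is followed by the channel $\mathcal N_p(\rho)=(1-p)\rho+p\,\mathbb I/2^N$.

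\subsection{Stability and Generalization of Randomized Algorithms}
The dataset $S=(\bz_1,\ldots,\bz_m)$ consists of independent examples $\bz_i=(\bx_i,y_i)$ from a distribution $\mathcal D$ on $\mathcal Z$. We abbreviate $\ell(f_{\bt}(\bx);y)$ to $\ell(\bt;\bz)$. The population and empirical risks are $R_{\mathcal D}(\bt)=\E_{\bz\sim\mathcal D}\,\ell(\bt;\bz)$ and $R_S(\bt)=\frac1m\sum_i\ell(\bt;\bz_i)$. The \emph{generalization gap} of a randomized algorithm $A$ is
\[
\Gamma(S)=\E_A\big[R_{\mathcal D}(A(S))-R_S(A(S))\big],
\]
where $\E_A$ averages over the random choices made by $A$.

\begin{definition}[Uniform Stability]
The algorithm $A$ is \emph{$\epsilon$-uniformly stable} if
\[
\big|\E_A[\ell(A(S);\bz)-\ell(A(S');\bz)]\big|\le\epsilon
\]
whenever $\bz\in\mathcal Z$ and $S,S'\in\mathcal Z^m$ agree in all but at most one position.
\end{definition}

The next lemma takes the place of the result that \cite{yxx} quotes from \cite{bkz}. It is proved in Appendix \ref{app:aux}.

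\begin{lemma}[Stability and Generalization]\label{lem:tail}
Let $A$ be $\epsilon$-uniformly stable for a loss with values in $[0,M]$, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$,
\[
\Gamma(S)\le 2e\,\epsilon\log\frac2\delta+\frac52M\sqrt{\frac{\log(2/\delta)}{m}}.
\]
\end{lemma}

\begin{remark}
Applying the lemma to the loss $M-\ell$ gives the same bound for $-\Gamma(S)$. Hence $|\Gamma(S)|$ obeys it with $4/\delta$ in place of $2/\delta$. The coefficient corresponding to $2e$ in \cite[Corollary 1]{nn1} is $33e$.
\end{remark}

\begin{definition}[Stochastic Gradient Descent]
Given step sizes $\eta_t\ge0$, SGD returns $A(S)=\bt_T$, where
\[
\bt_{t+1}=\bt_t-\eta_t\nabla_{\bt}\ell(\bt_t;\bz_{i_t}),\qquad t=0,\ldots,T-1.
\]
The starting point $\bt_0$ and the indices $i_0,\ldots,i_{T-1}$ are chosen independently of $S$, and each $i_t$ is uniformly distributed on $\{1,\ldots,m\}$.
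\end{definition}

The indices may depend on one another. This covers both schemes considered in \cite{yxx}, namely sampling with replacement and following a random permutation.

\subsection{Main Assumptions}
The two assumptions are those of \cite{yxx}. In both, $(\bx,y)$ ranges over $\mathcal Z$, the numbers $v,v'$ range over the values of $\bt\mapsto f_{\bt}(\bx)$, and $\ell'$ is the derivative of $\ell(v;y)$ in $v$.

\begin{assumption}[$\alpha_\ell$-Lipschitzness]\label{ass:lip}
$|\ell(v;y)-\ell(v';y)|\le\alpha_\ell|v-v'|$.
\end{assumption}

\begin{assumption}[$\nu_\ell$-smoothness]\label{ass:smooth}
$|\ell'(v;y)-\ell'(v';y)|\le\nu_\ell|v-v'|$.
\end{assumption}

To avoid trivial cases, we take $K,\alpha_\ell,\|O\|$ and $M$ to be positive. We put
\begin{equation}\label{eq:constants}
G=\alpha_\ell\sqrt K\|O\|,\qquad \kappa=\alpha_\ell K\|O\|+\sqrt2\,\nu_\ell K\|O\|^2.
\end{equation}
The factor $\sqrt2$ is kept only to match \cite{yxx}. All our proofs remain valid without it.

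\section{Main Results}
This section states the stability and generalization bounds and compares their proofs with earlier ones. The proofs themselves are in Appendix \ref{app:main}.

\subsection{Uniform Stability-Based Generalization Bounds}

\begin{theorem}[Uniform Stability Bound]\label{thm:stab}
Under Assumptions \ref{ass:lip} and \ref{ass:smooth}, a QNN trained by $T$ steps of SGD is $\epsilon$-uniformly stable with
\begin{equation}\label{eq:stab}
\epsilon=\frac1m\sum_{t=0}^{T-1}\min\{M,w_t\},\qquad w_t=2G^2\eta_t\prod_{j=t+1}^{T-1}(1+\eta_j\kappa).
\end{equation}
Here the loss takes values in $[0,M]$. If no such bound is assumed, \eqref{eq:stab} holds with $M=\infty$.
\end{theorem}

\begin{remark}
Since $G^2=\alpha_\ell^2K\|O\|^2$, the case $M=\infty$ is \cite[Theorem 4.1]{yxx} with the constant $2\sqrt2$ lowered to $2$. Evaluating the sum gives \cite[Corollary 4.3]{yxx} with the same improvement, as we record next.
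\end{remark}

\begin{corollary}\label{cor:steps}
In Theorem \ref{thm:stab}, let the loss take values in $[0,M]$ with $M<\infty$.
\begin{enumerate}
\item[(a)] If $\eta_t=\eta$ for all $t$, then
\[
\epsilon\le C_1\frac{(1+\eta\kappa)^T}{m},\qquad C_1=\frac{2G^2}{\kappa}.
\]
\item[(b)] If $\eta_t\le c/(t+1)$ for all $t$, where $c>0$, then
\[
\epsilon\le C_2\frac{T^{\frac{c\kappa}{c\kappa+1}}}{m},\qquad
C_2=\Big(1+\frac1{c\kappa}\Big)M^{\frac{c\kappa}{c\kappa+1}}\,(2cG^2)^{\frac1{c\kappa+1}}.
\]
\end{enumerate}
\end{corollary}

Inserting these bounds into Lemma \ref{lem:tail} gives the main theorem.

\begin{theorem}[Generalization Bound]\label{thm:gen}
Let Assumptions \ref{ass:lip} and \ref{ass:smooth} hold for a loss with values in $[0,M]$, and let $\delta\in(0,1)$. For a QNN trained by $T$ steps of SGD, the following bounds hold with probability at least $1-\delta$ over $S$.
\begin{enumerate}
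\item[(a)] If $\eta_t=\eta$ for all $t$, then
\[
\Gamma(S)\le 2eC_1\frac{(1+\eta\kappa)^T}{m}\log\frac2\delta+\frac52M\sqrt{\frac{\log(2/\delta)}{m}}.
\]
\item[(b)] If $\eta_t\le c/(t+1)$ for all $t$, where $c>0$, then
\[
\Gamma(S)\le 2eC_2\frac{T^{\frac{c\kappa}{c\kappa+1}}}{m}\log\frac2\delta+\frac52M\sqrt{\frac{\log(2/\delta)}{m}}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{thm:gen} implies \eqref{eq:source}, which is \cite[Theorem 4.5]{yxx}. For $m\ge2$ and $\delta\le1/2$ this is immediate. It holds for all $m$ and $\delta$ under the convention of \cite{bkz}, from which \eqref{eq:source} is derived, that $\log$ means $\max\{1,\log\}$.\footnote{Some such convention is needed in \eqref{eq:source}. Take $f_\theta=\sin\theta$, $\ell=(1-yf_\theta)/2$, $y$ uniform on $\{\pm1\}$, and one step of size $1$ from $\theta=0$. Then $\Gamma(S)=\frac12\sin(\frac12)\,(\frac1m\sum_iy_i)^2$. For fixed odd $m$ this is bounded away from zero, while $\log(1/\delta)\to0$ as $\delta\to1$.} The prefactors are bounded independently of $K$ and of the step sizes. Indeed, $C_1\le2\alpha_\ell\|O\|$ by \eqref{eq:constants}, and $C_2\le M+C_1$ by the weighted inequality of arithmetic and geometric means.
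\end{remark}

\begin{remark}
We compare the proof with the earlier ones known to us, stage by stage.
\begin{itemize}
\item \textit{Stability.} The proof in \cite{yxx} uses six lemmas on unitaries, channels and gradients, followed by a recursion in expectation. For decaying step sizes it adds, as in \cite{hrs}, a burn-in lemma, a second recursion conditioned on the two runs agreeing at time $t_0$, and an optimization over $t_0$. Our proof uses the shift rule, one deterministic estimate and one integral. Since it never conditions on the past, random permutations need no separate treatment.
\item \textit{Generalization.} The proofs in \cite{bkz,nn1,nn2} all replace the gap by a sum of conditionally centered functions, bound its moments, and convert moments to tails. For the moment bound, \cite{bkz} uses nested dyadic partitions, with the McDiarmid and Marcinkiewicz--Zygmund inequalities at each scale. The proof in \cite{nn1} uses a second centering, the fixed point count, the Poincar\'e and McDiarmid inequalities, and a transfer from the cube that produces a further error term. The proof in \cite{nn2} uses the Hoeffding decomposition, a weak type estimate and interpolation. Ours consists of symmetrization, Lemma \ref{lem:cube} and Markov's inequality.
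\end{itemize}
We can skip the centering because Lemma \ref{lem:cube} has a quadratic correction term. For a bounded loss, the crudest estimate of that term already gives the required sampling error of order $M/\sqrt m$. The moment inequalities of \cite{bkz,nn1,nn2} are more general than Lemma \ref{lem:tail}, but \eqref{eq:source} does not use that generality.
\end{remark}

\subsection{Generalization Under Depolarizing Noise}
The same proof gives \cite[Corollary 4.8]{yxx}, again without the factor $\log m$.

\begin{corollary}[Generalization Bound Under Depolarizing Noise]\label{cor:noise}
Let the hypotheses of Theorem \ref{thm:gen} hold for the QNN with noise level $p$, and put $\mu=(1-p)^{K_g}$. If $p<1$, its conclusions hold with $G,\kappa$ replaced throughout by $\mu G,\mu\kappa$. If $p=1$, they hold with the first term omitted.
\end{corollary}

\section{Conclusion}
We have given a self-contained proof of the uniform stability and high-probability generalization bounds of \cite{yxx}. Stability follows from the influence of a single SGD step, and generalization follows from the near orthogonality of a family of product states. The second argument applies to every uniformly stable algorithm with bounded loss. We have not revisited the complementary in-expectation bound that \cite{yxx} derives from on-average stability. It would be interesting to know whether product states also give a short proof of the Hilbert space inequality of \cite{nn2}.

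\newpage
\appendix

\section{Notations}
Table \ref{tab:notation} collects the symbols shared by the proofs.
\begin{table}[H]
\caption{Recurring symbols.}\label{tab:notation}
\begin{center}
\begin{tabular}{l|l}
\toprule
Symbol & Meaning\\
\midrule
$m$, $T$, $K$ & numbers of examples, SGD steps and trainable gates\\
$\eta_t$, $i_t$ & step size and sampled index at step $t$\\
$M$ & upper bound on the loss\\
$G$, $\kappa$ & Lipschitz constants in $\bt$ of the loss and of its gradient, see \eqref{eq:constants}\\
$w_t$ & bound on the influence of step $t$ on the final loss, see \eqref{eq:stab}\\
$\epsilon$, $\Gamma(S)$ & uniform stability and generalization gap\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Auxiliary Lemmas}\label{app:aux}
We first prove an inequality on the discrete cube and then deduce Lemma \ref{lem:tail}. The $m$ qubits below are a device of the proof and have no relation to the QNN. Their states are simply unit vectors in $(\mathbb R^2)^{\otimes m}$, where $|0\rangle,|1\rangle$ is the standard basis of $\mathbb R^2$.

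\begin{lemma}[Exponential Moment on the Cube]\label{lem:cube}
Let $a_1,\ldots,a_m:\{\pm1\}^m\to[-\frac12,\frac12]$. Suppose that flipping any one sign changes each $a_i$ by at most $1/(em)$. Then
\[
2^{-m}\sum_{s\in\{\pm1\}^m}\exp\Big(\sum_{i=1}^m\big(s_ia_i(s)-a_i(s)^2\big)\Big)\le2.
\]
\end{lemma}

\begin{proof}
To each $s$ assign the product state
\[
|\psi_s\rangle=\bigotimes_{i=1}^m\big(\cos\phi_i(s)\,|0\rangle+\sin\phi_i(s)\,|1\rangle\big),\qquad
\phi_i(s)=\frac\pi4s_i-\frac12a_i(s).
\]
Then $\langle\psi_s|\psi_r\rangle=\prod_i\cos(\phi_i(s)-\phi_i(r))$. Suppose that $s$ and $r$ differ in $k\ge1$ positions. At each of these positions, $\phi_i(s)-\phi_i(r)$ is within $k/(2em)$ of $\pm\pi/2$, so its cosine is at most $k/(2em)$ in absolute value. The other factors are at most $1$ in absolute value. Since $\binom mk\le(em/k)^k$, every $s$ satisfies
\begin{equation}\label{eq:row}
\sum_r|\langle\psi_s|\psi_r\rangle|\le1+\sum_{k=1}^m\binom mk\Big(\frac{k}{2em}\Big)^k\le\sum_{k\ge0}2^{-k}=2.
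\end{equation}

Let $\beta_s=\langle0\cdots0|\psi_s\rangle$ and $W=\sum_s\beta_s^2$. Then $W$ is the inner product of $\sum_s\beta_s|\psi_s\rangle$ with the unit vector $|0\cdots0\rangle$. By the Cauchy--Schwarz inequality and \eqref{eq:row},
\[
W^2\le\sum_{s,r}\beta_s\beta_r\langle\psi_s|\psi_r\rangle
\le\sum_{s,r}\frac{\beta_s^2+\beta_r^2}{2}\,|\langle\psi_s|\psi_r\rangle|\le2W.
\]
Thus $W\le2$. On the other hand,
\[
\beta_s^2=\prod_{i=1}^m\cos^2\phi_i(s)=2^{-m}\prod_{i=1}^m\big(1+\sin(s_ia_i(s))\big).
\]
It remains to note that $1+\sin u\ge e^{u-u^2}$ for $|u|\le\frac12$. This follows from Taylor's theorem, because $\log(1+\sin u)$ has value $0$ and slope $1$ at the origin, and its second derivative $-1/(1+\sin u)$ is at least $-2$ on this interval.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Put $L=\log(2/\delta)$. Since $\Gamma(S)\le M$, we may assume that $L\le m$. Define $\lambda>0$ by
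\[
\frac1\lambda=2em\epsilon+2M\sqrt{\frac mL},\qquad\text{so that}\qquad
\lambda M\le\frac12\sqrt{\frac Lm}\le\frac12\quad\text{and}\quad 2\lambda\epsilon\le\frac1{em}.
\]
Let $h(S,\bz)=\E_A\,\ell(A(S);\bz)\in[0,M]$. Draw $2m$ independent examples $\bz_i^{+1},\bz_i^{-1}$, $1\le i\le m$, from $\mathcal D$. For $s\in\{\pm1\}^m$, set
\[
S_s=(\bz_1^{s_1},\ldots,\bz_m^{s_m}),\qquad
a_i(s)=\lambda\big(h(S_s,\bz_i^{-1})-h(S_s,\bz_i^{+1})\big).
\]

Fix $s$. The dataset $S_s$ has the law of $S$, and the unused examples $\bz_i^{-s_i}$ are independent of it. Therefore
\[
\sum_is_ia_i(s)=\lambda\sum_i\big(h(S_s,\bz_i^{-s_i})-h(S_s,\bz_i^{s_i})\big)
\]
has conditional mean $\lambda m\Gamma(S_s)$ given $S_s$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\,e^{\lambda m\Gamma(S)}\le\E\exp\Big(\sum_is_ia_i(s)\Big).
\end{equation}

For every outcome of the $2m$ examples, $|a_i(s)|\le\lambda M\le\frac12$. Flipping any one sign, including the $i$-th, replaces one example of $S_s$ and leaves the two test points in $a_i$ unchanged. By stability, it changes $a_i$ by at most $2\lambda\epsilon\le1/(em)$. We may thus average \eqref{eq:jensen} over $s$ and apply Lemma \ref{lem:cube} inside the expectation. As $\sum_ia_i(s)^2\le m\lambda^2M^2$, this yields
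\[
\E\,e^{\lambda m\Gamma(S)}\le2e^{m\lambda^2M^2}.
\]
By Markov's inequality, with probability at least $1-\delta$,
\[
\Gamma(S)\le\lambda M^2+\frac{L}{\lambda m}\le\frac M2\sqrt{\frac Lm}+2e\,\epsilon L+2M\sqrt{\frac Lm}.\qedhere
\]
\end{proof}

\section{Proofs of Main Results}\label{app:main}
The circuit enters the argument only through the following lemma.

\begin{lemma}[Regularity of the QNN Loss]\label{lem:smooth}
Under Assumptions \ref{ass:lip} and \ref{ass:smooth}, for every $\bz\in\mathcal Z$, the map $\bt\mapsto\nabla_{\bt}\ell(\bt;\bz)$ has Euclidean norm at most $G$ and is $\kappa$-Lipschitz.
\end{lemma}

\begin{proof}
Fix $\bz=(\bx,y)$ and write $f(\bt)=f_{\bt}(\bx)$. Since $e^{-\mathrm i\theta P/2}=\cos(\theta/2)\,\mathbb I-\mathrm i\sin(\theta/2)P$, the dependence of $f$ on one angle $\theta_k$ is a linear combination of $1$, $\cos\theta_k$ and $\sin\theta_k$. This gives the parameter-shift rule
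\[
\partial_kf(\bt)=\tfrac12\big[f(\bt+\tfrac\pi2\boldsymbol e_k)-f(\bt-\tfrac\pi2\boldsymbol e_k)\big],
\]
where $\boldsymbol e_k$ is the $k$-th coordinate vector. The rule and its derivative in $\theta_j$ show that $\sup|\partial_j\partial_kf|\le\sup|\partial_jf|\le\sup|f|\le\|O\|$. Hence
\begin{equation}\label{eq:derivs}
\|\nabla f\|_2\le\sqrt K\|O\|,\qquad\|\nabla^2f\|\le K\|O\|.
\end{equation}

If $f$ is constant, the lemma is trivial. Otherwise its range is an interval of positive length, on which $|\ell'|\le\alpha_\ell$ by Assumption \ref{ass:lip}. Now $\nabla_{\bt}\ell=\ell'(f;y)\,\nabla f$. The first factor is bounded by $\alpha_\ell$ and, by Assumption \ref{ass:smooth}, is $\nu_\ell\sqrt K\|O\|$-Lipschitz in $\bt$. The second is bounded by $\sqrt K\|O\|$ and is $K\|O\|$-Lipschitz. So the product is bounded by $G$ and has Lipschitz constant at most $\alpha_\ell K\|O\|+\nu_\ell K\|O\|^2\le\kappa$.
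\end{proof}

\subsection{Proof of Theorem \ref{thm:stab}}
We regard the final loss as a function of the $T$ examples that SGD reads.

\begin{proof}
Fix $\bt_0$ and a test point $\bz$. For arbitrary $\bu_0,\ldots,\bu_{T-1}\in\mathcal Z$, let $F(\bu_0,\ldots,\bu_{T-1})$ be the value of $\ell(\bt_T;\bz)$ when step $t$ uses the example $\bu_t$.

Replace a single entry $\bu_t$. This leaves $\bt_t$ unchanged, so by Lemma \ref{lem:smooth} it moves $\bt_{t+1}$ by at most $2\eta_tG$. Each later step $j$ applies the same $(1+\eta_j\kappa)$-Lipschitz map to both runs, and $\ell(\cdot\,;\bz)$ is $G$-Lipschitz. Thus $F$ changes by at most $w_t$. It also changes by at most $M$.

Now let $S$ and $S'$ differ only in position $i$, and run SGD on both with the same indices. The two sequences of examples can differ only at the times $t$ with $i_t=i$. Replacing these entries one at a time gives
\[
|\ell(A(S);\bz)-\ell(A(S');\bz)|\le\sum_{t=0}^{T-1}\mathbf 1\{i_t=i\}\min\{M,w_t\}.
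\]
Each indicator has mean $1/m$, so taking expectations proves \eqref{eq:stab}.
\end{proof}

\subsection{Proofs of Corollary \ref{cor:steps} and Theorem \ref{thm:gen}}
\begin{proof}
In case (a), summing the geometric series gives $m\epsilon\le\sum_tw_t=C_1\big((1+\eta\kappa)^T-1\big)$.

In case (b), put $q=c\kappa$ and define $\tau$ by $M\tau^{q+1}=2cG^2T^q$. Since
\[
\prod_{j=t+1}^{T-1}(1+\eta_j\kappa)\le\exp\Big(\sum_{j=t+1}^{T-1}\frac q{j+1}\Big)\le\Big(\frac T{t+1}\Big)^q,
\]
we have $w_t\le M(\tau/(t+1))^{q+1}$. The integrand below is non-increasing, so
\[
m\epsilon\le M\int_0^\infty\min\big\{1,(\tau/x)^{q+1}\big\}\,dx=\Big(1+\frac1q\Big)M\tau=C_2\,T^{\frac q{q+1}}.
\]
This proves Corollary \ref{cor:steps}. Theorem \ref{thm:gen} is Lemma \ref{lem:tail} with these two bounds on $\epsilon$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:noise}}
\begin{proof}
Every gate fixes the state $\mathbb I/2^N$, so the noisy output equals $\mu f_{\bt}(\bx)+(1-\mu)\mathrm{Tr}(O)/2^N$. Both bounds in \eqref{eq:derivs} are therefore multiplied by $\mu$. As $\mu^2\le\mu$, Lemma \ref{lem:smooth} holds with $\mu G$ and $\mu\kappa$. The later proofs use nothing else about the circuit, which settles the case $p<1$. If $p=1$, the output does not depend on $\bt$, and Lemma \ref{lem:tail} applies with $\epsilon=0$.
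\end{proof}

\end{document}
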